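# A short proof of joint continuity and stability for the minimum risk problem with linear recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the probability that total cost exceeds a threshold in a two-stage linear program with fixed, complete and dual feasible recourse. Riis and Schultz showed that this probability is jointly continuous in the decision and the distribution, under weak convergence, wherever the threshold is hit with probability zero. We prove this directly from the definition of weak convergence. Dividing the excess cost by a positive weight leaves the event unchanged and makes the dependence on the decision uniform, so one pair of inequalities suffices. We also prove their stability theorem for bounded complete local minimizing sets under its original hypothesis, that the right-hand side has a conditional density given the technology matrix. The proof covers a degenerate case missed by the original argument.

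*Keywords:* Stochastic Programming; Excess Probability; Weak Convergence; Stability.

# 1 Introduction

In a two-stage recourse program, a decision $x$ is chosen from a non-empty closed set $X\subseteq\mathbb R^{n_1}$ before the data $\xi=(h,T)\in\Xi:=\mathbb R^m\times\mathbb R^{m\times n_1}$ are observed. The decision costs $c^Tx$, and the subsequent correction costs $\Phi(h-Tx)$, where

$$\Phi(\tau)=\min\{q^Ty: Wy\ge\tau,\ y\in\mathbb R^{n_2}_+\}$$

and $c,q,W$ are fixed. Given a threshold $\phi\in\mathbb R$, we write

$$f(x,\xi):=c^Tx+\Phi(h-Tx)-\phi$$

for the excess cost. If $\xi$ has distribution $\mu$, the minimum risk problem is

$$MRP(\mu)\qquad \min\{\mathcal Q(x,\mu):x\in X\},\qquad \mathcal Q(x,\mu):=\mu\{\xi:f(x,\xi)>0\}.$$

Riis and Schultz [8] studied this problem under dual feasibility and complete recourse. Their central result [8, Proposition 3.3] is that $\mathcal Q$ is jointly continuous at $(x,\mu)$ whenever

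$$E(x):=\{\xi:f(x,\xi)=0\}$$

is a $\mu$-null set. From it they derive the stability of local optimal values and solutions when $h$ has a conditional density given $T$ [8, Proposition 4.1]. We prove both results with no additional hypothesis. Their discrepancy estimates and their algorithm are not treated here.

Continuity in $x$ alone goes back to Raik [6], and mixed-integer recourse was treated by Schultz and Tiedemann [11]. The difficulty in joint continuity is that the event and the measure move together. The earlier approaches known to us handle this with a general convergence theorem:

- The proof in [8] identifies the set where a sequence of indicator functions fails to converge continuously, applies Rubin's theorem, and passes through image measures.
- The shortest alternative we know shows that $\delta_{x_n}\otimes\mu_n$ converges weakly to $\delta_x\otimes\mu$, which is Slutsky's theorem (see [1, 7]), and then applies the portmanteau theorem. Claus, Krätschmer and Schultz [2] use these product measures in their analysis of convex risk functionals.
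- One may also invoke Skorokhod's representation theorem, or Fatou's lemma for weakly converging measures [4]. Feinberg, Kasyanov and Royset [3] give parametric forms of the latter, as well as a version based on Lipschitz envelopes of the integrands.

Our proof uses none of these theorems. Only the sign of $f$ matters, so we may replace $f$ by $f/(1+\|T\|)$, which is Lipschitz in $x$ uniformly over all of $\Xi$. The moving indicator functions then lie between two fixed continuous functions. Such a squeeze is the textbook proof of the portmanteau inequalities (cf. [1]), and we claim no novelty for it. The simplification is that, after the division, this single step is the whole proof. Weights of this kind are familiar from weighted weak topologies, see [2]. Here they bring no moment condition, because they do not change the event.

Section 2 collects the prerequisites. Section 3 proves joint continuity, and shows that two corollaries drawn from it in [8] need an extra hypothesis. Section 4 proves the stability theorem without those corollaries, and Section 5 concludes.

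# 2 Prerequisites

Let $\mathcal P(\Xi)$ be the set of Borel probability measures on $\Xi$. Weak convergence, written $\mu_n\xrightarrow{w}\mu$, means that $\int g\,d\mu_n\to\int g\,d\mu$ for every bounded continuous $g$. Its topology is metrizable [1], so, as in [8], continuity is tested along sequences. Vectors carry the Euclidean norm and matrices the induced operator norm.

The standing assumptions of [8] are dual feasibility and complete recourse:

(A1) The polyhedron $D:=\{u\in\mathbb R^m_+:W^Tu\le q\}$ is non-empty.

(A2) The system $Wy\ge\tau$, $y\ge0$ is solvable for every $\tau\in\mathbb R^m$.

Under these assumptions, linear programming duality [10] gives

$$\Phi(\tau)=\max_{1\le j\le N}d_j^T\tau\qquad(\tau\in\mathbb R^m),\tag{2.1}$$

where $d_1,\dots,d_N$ are the vertices of $D$. Hence $f$ is continuous and, with $L:=\max\{\|c\|,\|d_1\|,\dots,\|d_N\|\}$,

$$|f(x',\xi)-f(x,\xi)|\le L\,(1+\|T\|)\,\|x'-x\|.\tag{2.2}$$

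For stability, [8] also imposes the following condition on $\mu$. Here $\mu_2$ is the distribution of $T$, and $\mu_1^2(\cdot,T)$ is the conditional distribution of $h$ given $T$.

(AC) For $\mu_2$-almost every $T$, the measure $\mu_1^2(\cdot,T)$ has a Lebesgue density on $\mathbb R^m$.

Every Borel set $B\subseteq\Xi$ satisfies $\mu(B)=\int\mu_1^2(B_T,T)\,\mu_2(dT)$, where $B_T:=\{h:(h,T)\in B\}$. Thus (AC) implies $\mu(B)=0$ whenever all sections $B_T$ are Lebesgue null.

# 3 Structural properties

We begin with the squeeze described in the introduction.

**Lemma 3.1.** *Let $\mu_n\xrightarrow{w}\mu$ in $\mathcal P(\Xi)$, and let $g_n,g:\Xi\to\mathbb R$ be continuous functions with $g_n\to g$ uniformly. Then*

$$\mu\{g>0\}\le\liminf_{n\to\infty}\mu_n\{g_n>0\}\le\limsup_{n\to\infty}\mu_n\{g_n>0\}\le\mu\{g\ge0\}.$$

*Proof.* Put $r(t):=\min\{1,\max\{0,t\}\}$ and fix $k\in\mathbb N$. For large $n$ we have $|g_n-g|\le1/k$ everywhere, and therefore

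$$r(kg-1)\le\mathbf 1_{\{g_n>0\}}\le r(kg+2).\tag{3.1}$$

Indeed, $kg>1$ forces $g_n>0$, and $g_n>0$ forces $kg>-1$. The outer functions in (3.1) are bounded, continuous and independent of $n$. Integrating against $\mu_n$ thus gives

$$\int r(kg-1)\,d\mu\le\liminf_{n\to\infty}\mu_n\{g_n>0\}\le\limsup_{n\to\infty}\mu_n\{g_n>0\}\le\int r(kg+2)\,d\mu.$$

As $k\to\infty$, the two integrands tend to $\mathbf 1_{\{g>0\}}$ and $\mathbf 1_{\{g\ge0\}}$, and bounded convergence applies. □

The main result now takes one division.

**Proposition 3.1.** *Suppose that (A1) and (A2) hold. If $x_n\to x$ in $\mathbb R^{n_1}$ and $\mu_n\xrightarrow{w}\mu$ in $\mathcal P(\Xi)$, then*

$$\mathcal Q(x,\mu)\le\liminf_{n\to\infty}\mathcal Q(x_n,\mu_n)\le\limsup_{n\to\infty}\mathcal Q(x_n,\mu_n)\le\mathcal Q(x,\mu)+\mu(E(x)).$$

*In particular, $\mathcal Q$ is lower semicontinuous on $\mathbb R^{n_1}\times\mathcal P(\Xi)$, and continuous at every $(x,\mu)$ with $\mu(E(x))=0$.*

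*Proof.* The continuous functions

$$g_n(\xi):=\frac{f(x_n,\xi)}{1+\|T\|},\qquad g(\xi):=\frac{f(x,\xi)}{1+\|T\|}$$

have the same signs as $f(x_n,\cdot)$ and $f(x,\cdot)$, respectively. By (2.2), $|g_n-g|\le L\|x_n-x\|$ on all of $\Xi$. Apply Lemma 3.1. □

This completes the proof of [8, Proposition 3.3]. The case $\mu_n=\mu$ also gives [8, Propositions 3.1 and 3.2], which are proved there by a separate argument on limits of sets.

For stability we need one more consequence of the lemma, in which the decision stays fixed.

**Proposition 3.2.** *Suppose that (A1) and (A2) hold and that $\mu$ satisfies (AC). Then, for every $x\in\mathbb R^{n_1}$, the function $\mathcal Q(x,\cdot)$ is continuous at $\mu$.*

*Proof.* By (2.1), $f(x,\cdot)$ is the maximum of the affine functions

$$\ell_j(h,T):=c^Tx-\phi+d_j^T(h-Tx),\qquad j=1,\dots,N.$$

Replace any $\ell_j$ that vanishes identically by the constant $-1$, and let $g$ be the resulting maximum. Then $\{g>0\}=\{f(x,\cdot)>0\}$.

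A term with $d_j=0$ is now a non-zero constant, so every zero of $g$ is a zero of some $\ell_j$ with $d_j\ne0$. For fixed $T$, the zeros of $g(\cdot,T)$ therefore lie in finitely many hyperplanes of $\mathbb R^m$, and (AC) gives $\mu\{g=0\}=0$. Apply Lemma 3.1 with $g_n=g$. □

Corollaries 3.1 and 3.2 of [8] assert more, namely that (AC) gives continuity in $x$, and joint continuity, at every $x$. This can fail when $0$ is a vertex of $D$.

**Example 3.1.** Let $m=n_1=n_2=1$, $c=q=W=1$ and $\phi=0$, so that $D=[0,1]$ and $\Phi(\tau)=\max\{0,\tau\}$. Under $\mu$, let $T=0$ and let $h$ be uniform on $[-1,0]$. Then (A1), (A2) and (AC) hold. However, $f(x,\cdot)=x$ almost surely, so

$$\mathcal Q(x,\mu)=\mathbf 1_{\{x>0\}}$$

is discontinuous at $x=0$. For $X=[0,1]$, this point is the unique minimizer.

The two corollaries remain valid at $x$ if $c^Tx\ne\phi$ or if all $d_j$ are non-zero. In those cases no term is replaced in the proof of Proposition 3.2, so $\mu(E(x))=0$ and Proposition 3.1 applies.

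# 4 Stability

For an open set $V\subseteq\mathbb R^{n_1}$ and $\nu\in\mathcal P(\Xi)$, define the localized optimal value and solution set by

$$\begin{aligned}
\varphi_V(\nu)&:=\inf\{\mathcal Q(x,\nu):x\in X\cap\operatorname{cl}V\},\\
\Psi_V(\nu)&:=\{x\in X\cap\operatorname{cl}V:\mathcal Q(x,\nu)=\varphi_V(\nu)\}.
\end{aligned}$$

Following Robinson [9] and Klatte [5], we call $\Psi_V(\nu)$ a complete local minimizing set (CLM set) with respect to $V$ if $\emptyset\ne\Psi_V(\nu)\subseteq V$. The mapping $\Psi_V$ is Berge upper semicontinuous at $\mu$ if each open set containing $\Psi_V(\mu)$ also contains $\Psi_V(\nu)$ for all $\nu$ in some neighbourhood of $\mu$.

The next statement is [8, Proposition 4.1]. Its original proof uses joint continuity at every decision, which fails in Example 3.1. The statement is nevertheless true, because an upper bound is needed only at one fixed minimizer. This is the standard argument from epi-convergence; see Tian and Royset [12, Theorems 2.2 and 2.3] for a recent use of the one-point form.

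**Proposition 4.1.** *Suppose that (A1) and (A2) hold and that $\mu$ satisfies (AC). Let $V\subseteq\mathbb R^{n_1}$ be bounded and open, and let $\Psi_V(\mu)$ be a CLM set with respect to $V$. Then:*

*(a) the optimal value $\varphi_V$ is continuous at $\mu$;*

*(b) the solution mapping $\Psi_V$ is Berge upper semicontinuous at $\mu$;*

*(c) for all $\nu$ in a neighbourhood of $\mu$, $\Psi_V(\nu)$ is a CLM set with respect to $V$.*

*Proof.* The set $K:=X\cap\operatorname{cl}V$ is non-empty and compact. By the lower semicontinuity in Proposition 3.1, $\Psi_V(\nu)\ne\emptyset$ for every $\nu$. Fix $x^*\in\Psi_V(\mu)$.

Suppose that $\mu_n\xrightarrow{w}\mu$, $x_n\in\Psi_V(\mu_n)$ and $x_n\to\bar x\in K$. Since $\mathcal Q(x_n,\mu_n)=\varphi_V(\mu_n)\le\mathcal Q(x^*,\mu_n)$, Propositions 3.1 and 3.2 give

$$\varphi_V(\mu)\le\mathcal Q(\bar x,\mu)\le\liminf_{n\to\infty}\varphi_V(\mu_n)\le\limsup_{n\to\infty}\varphi_V(\mu_n)\le\mathcal Q(x^*,\mu)=\varphi_V(\mu).$$

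Hence

$$\varphi_V(\mu_n)\to\varphi_V(\mu)\qquad\text{and}\qquad\bar x\in\Psi_V(\mu).\tag{4.1}$$

If (a) or (b) failed, we could choose $\mu_n\xrightarrow{w}\mu$ and $x_n\in\Psi_V(\mu_n)$ such that either $\varphi_V(\mu_n)$ stays bounded away from $\varphi_V(\mu)$, or all $x_n$ lie outside a fixed open set containing $\Psi_V(\mu)$. Along a subsequence $x_n$ converges in $K$, and both alternatives contradict (4.1).

Finally, (b) applied to the open set $V$ gives $\emptyset\ne\Psi_V(\nu)\subseteq V$ for all $\nu$ near $\mu$, which is (c). □

# 5 Conclusions

Under dual feasibility and complete recourse, the joint continuity theorem of Riis and Schultz follows from the inequalities (3.1), applied to the excess cost divided by $1+\|T\|$ (Proposition 3.1). The argument uses linear programming duality, the definition of weak convergence and bounded convergence. It relies on the Lipschitz estimate (2.2), so it does not replace the general theorems of Section 1 for models with discontinuous costs.

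When the right-hand side has a conditional density, the same inequalities give continuity in the measure at every fixed decision (Proposition 3.2). Together, the two propositions yield the stability theorem exactly as originally stated (Proposition 4.1), including instances where the objective is discontinuous at its minimizer.

# References

[1] P. Billingsley. *Convergence of Probability Measures*. Wiley, New York, 1968.

[2] M. Claus, V. Krätschmer, and R. Schultz. Weak continuity of risk functionals with applications to stochastic programming. arXiv:1611.08434, 2016.

[3] E.A. Feinberg, P.O. Kasyanov, and J.O. Royset. Epi-convergence of expectation functions under varying measures and integrands. arXiv:2208.03805, 2022.

[4] E.A. Feinberg, P.O. Kasyanov, and N.V. Zadoianchuk. Fatou's lemma for weakly converging probabilities. arXiv:1206.4073, 2012.

[5] D. Klatte. A note on quantitative stability results in nonlinear optimization. In K. Lommatzsch, editor, *Proceedings of the 19. Jahrestagung Mathematische Optimierung*, Seminarbericht Nr. 90, pages 77–86. Humboldt-Universität Berlin, 1987.

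[6] E. Raik. Qualitative research into the stochastic nonlinear programming problems. *Eesti NSV Teaduste Akadeemia Toimetised, Füüs. Mat.*, 20:8–14, 1971. In Russian.

[7] P. Ressel. A topological version of Slutsky's theorem. *Proceedings of the American Mathematical Society*, 85:272–274, 1982.

[8] M. Riis and R. Schultz. Applying the minimum risk criterion in stochastic recourse programs. Working Paper 2001/3, Department of Operations Research, University of Aarhus, 2001. All statement numbers and comments above refer to this version.

[9] S.M. Robinson. Local epi-continuity and local optimization. *Mathematical Programming*, 37:208–222, 1987.

[10] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, Chichester, 1986.

[11] R. Schultz and S. Tiedemann. Risk aversion via excess probabilities in stochastic programs with mixed-integer recourse. *SIAM Journal on Optimization*, 14:115–138, 2003.

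[12] L. Tian and J.O. Royset. Approximating Rockafellians mitigate distributional perturbations: Discontinuous integrands and chance-constrained applications. arXiv:2507.15801, 2025.
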